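\documentclass[1p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{asmp}{Assumption}
\newtheorem{rmrk}{Remark}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Minimization Induced Penalties of Polynomial Size for\\Model-Based Compressed Sensing on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimization induced (MI) penalties use latent variables to adapt a convex regularizer to unknown signal structure. This paper shows that MI penalties of polynomial size need almost as few measurements as nonconvex model-based methods. For every graph on $n$ vertices, we construct an explicit norm given by a second-order cone program of size $\mathcal{O}(n^2\log n)$. If the degrees are bounded, it stably recovers any fixed signal supported on $s$ vertices in $K$ connected regions from $\mathcal{O}(s\log^{*}n+K\log n)$ Gaussian measurements, where $\log^{*}$ is the iterated logarithm. It recovers all such signals simultaneously from $\mathcal{O}(s\log\log n+K\log n)$ measurements. The construction extends to weighted graphs and to arbitrarily overlapping groups. On paths, rooted trees, and grids, simpler penalties remove the factors $\log^{*}n$ and $\log\log n$. In particular, the latent optimally partitioned $\ell_2/\ell_1$ penalty attains the optimal order for unknown block partitions. All guarantees persist under generalized Moreau enhancement.
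\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sect:intro}

The nonzero components of a sparse signal often form a few runs, a subtree, or a few connected regions of a network. Such structure reduces the number of measurements needed for recovery. The $\ell_1$ penalty needs about $s\log(n/s)$ Gaussian measurements for an $s$-sparse signal in $\mathbb{R}^n$. If the support consists of $K$ connected regions of a bounded-degree graph, \emph{model-based compressed sensing} needs only $\mathcal{O}(s+K\log(n/K))$ \cite{BCDH,CIHB,HZM,HIS}. The algorithms that attain this order work directly with the nonconvex signal model, by greedy selection or combinatorial projection.

A convex penalty has advantages over such algorithms. It can be combined with constraints and other penalties, and it can serve as the input of a convex-nonconvex enhancement. Kuroda \cite{Kuroda} studies \emph{minimization induced (MI)} penalties, which are partial minima of convex \emph{seed functions}. A leading example is the latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty \cite{KK,KKgraph}, whose latent vector describes an unknown block partition. It is shown in \cite{Kuroda} that MI penalties admit a generalized Moreau enhancement (GME), and that the resulting GME-MI model can be solved globally when the seed function is simple.

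The evidence in these studies that adaptation saves measurements is numerical. This leaves a basic question: Can an MI penalty with a small, explicit seed function recover structured signals from as few measurements as the combinatorial methods?

This paper answers the question affirmatively on every graph, up to the iterated logarithm $\log^{*}n$, which is at most $5$ for $n\leq2^{65536}$. Our contributions are as follows.
\begin{enumerate}
\item We design the \emph{capped cover (CC)} penalty. Its seed function consists of the perspective terms of the LOP-$\ell_2/\ell_1$ penalty and a linear program. The penalty is deterministic and depends on neither the signal nor the measurement matrix.
\item On every bounded-degree graph, we prove stable recovery of each signal from $\mathcal{O}(s\log^{*}n+K\log n)$ measurements, and of all signals at once from $\mathcal{O}(s\log\log n+K\log n)$. Theorem~\ref{theo:graph} also covers unbounded degrees, edge lengths, and arbitrarily overlapping groups. It follows from a general bound in terms of covering numbers (Theorem~\ref{theo:general}).
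\item For submodular seed functions, we prove a uniform bound with no extra factor (Theorem~\ref{theo:submodular}). It gives the optimal order $s+K\log(en/K)$ for the LOP-$\ell_2/\ell_1$ penalty, the order $s$ for tree sparsity, and the order $s+K\log n$ for connected regions of an image.
\end{enumerate}
Each guarantee holds for the convex model and for its GME-MI enhancement. We do not know whether the factors $\log^{*}n$ and $\log\log n$ are necessary for penalties of polynomial size on general graphs.

\subsection{Comparison With Related Work}

The benchmark is the weighted graph model of Hegde, Indyk, and Schmidt \cite{HIS}, which extends the tree model \cite{BCDH} and the clustered model \cite{CIHB}. Their iterative algorithm is efficient and attains the optimal order uniformly over the signals. We do not improve on that order. Our result is that one convex penalty of polynomial size nearly attains it. The idea of covering a connected set by connected pieces of logarithmic size appears in the greedy method of \cite{HZM}.

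Many convex penalties have been proposed for structured supports. They include the latent group norm \cite{JOV}, path coding penalties \cite{MY}, variational penalties \cite{MMP}, and convex envelopes of set functions \cite{OB,EC}. To our knowledge, none has been shown to come close to the model-based order on general graphs. For the latent group norm with $M$ groups of size at most $b$, of which $K$ are active, a bound of order $K(b+\log M)$ is stated in \cite{RRN}. Example~\ref{exmp:known}(b) shows that this bound cannot hold for arbitrary overlaps if $K$ counts the groups needed to cover the support: a $1$-sparse signal may need $n$ measurements. The caps in the CC penalty are designed to prevent this failure.

For the LOP-$\ell_2/\ell_1$ penalty, conditions under which the latent vector selects a desired partition are given in \cite{KCY}, and further nonconvex variants are proposed in \cite{Furuhashi}. We are not aware of an earlier measurement bound for it. The penalties in Theorem~\ref{theo:submodular} are those of Obozinski and Bach \cite{OB}, and its proof uses a standard polymatroid argument related to their decomposability property. The passage from subdifferentials to Gaussian measurement bounds follows \cite{Gordon,CRPW,ALMT,OH,TOH}. The new ingredients are the capped cover and its analysis over a tower of scales.

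\subsection{Paper Organization}

Section~\ref{sect:prelim} collects notation and tools. Section~\ref{sect:design} defines the CC penalty and computes its dual ball. Section~\ref{sect:recovery} proves the recovery guarantees. Section~\ref{sect:submodular} treats submodular seed functions, and Section~\ref{sect:conclusion} concludes. The appendices verify the assumptions for the examples.

\section{Preliminaries}
\label{sect:prelim}

\subsection{Notations}

Let $n\geq4$ and $[n]\coloneqq\{1,\ldots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. For $\bm{x}\in\mathbb{R}^n$ and $S\subset[n]$, the vector $\bm{x}_S\in\mathbb{R}^n$ agrees with $\bm{x}$ on $S$ and vanishes elsewhere. We write $\bm{x}(S)\coloneqq\sum_{i\in S}x_i$ and $a_{+}\coloneqq\max\{a,0\}$. The number of applications of $\log_2$ needed to bring $n$ to at most $1$ is denoted by $\log^{*}n$. Throughout, $\bm{g}\in\mathbb{R}^n$ and the measurement matrix $\bm{A}\in\mathbb{R}^{d\times n}$ have independent $\mathcal{N}(0,1)$ entries, and $C$ denotes a universal constant.

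\subsection{Tools in Gaussian Analysis}

\begin{fact}[Concentration {\cite[Sections 2.5 and 5.4]{BLM}}]
\label{fact:concentration}
If $f$ is $\nu$-Lipschitz, then $P[f(\bm{g})\leq Ef(\bm{g})-a]\leq e^{-a^2/(2\nu^2)}$ for every $a\geq0$. If $f_1,\ldots,f_N$ are $1$-Lipschitz, then $E\max_jf_j(\bm{g})\leq\max_jEf_j(\bm{g})+\sqrt{2\log N}$.
\end{fact}

\begin{fact}[Gordon's min-max comparison \cite{Gordon,TOH}]
\label{fact:gordon}
Let $f$ be continuous on the unit sphere of $\mathbb{R}^n$, and let $\bm{g}'\in\mathbb{R}^d$ be standard Gaussian and independent of $\bm{g}$. For every $a\in\mathbb{R}$,
\begin{align*}
P\Bigl[\min_{\|\bm{v}\|=1}\bigl(\|\bm{A}\bm{v}\|+f(\bm{v})\bigr)<a\Bigr]
\leq2P\Bigl[\|\bm{g}'\|+\min_{\|\bm{v}\|=1}\bigl(f(\bm{v})-\langle\bm{g},\bm{v}\rangle\bigr)\leq a\Bigr].
\end{align*}
\end{fact}

\section{Design of CC Penalty}
\label{sect:design}

\subsection{Class of Perspective MI Penalties}

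Let $h(u,\sigma)\coloneqq u^2/(2\sigma)+\sigma/2$ for $\sigma>0$, let $h(0,0)\coloneqq0$, and let $h\coloneqq\infty$ elsewhere. This function is convex and lower semicontinuous.

\begin{defn}
\label{defn:MI}
For a polyhedral, convex, positively homogeneous function $\Gamma\colon\mathbb{R}^n_{+}\to\mathbb{R}_{+}$, define
\begin{align}
\label{eq:MI}
\psi(\bm{u})\coloneqq\min_{\bm{\sigma}\in\mathbb{R}^n_{+}}\Bigl[\sum_{i=1}^nh(u_i,\sigma_i)+\frac12\Gamma(\bm{\sigma})\Bigr].
\end{align}
\end{defn}

\begin{lemm}
\label{lemm:norm}
The function $\psi$ is a norm, and its dual unit ball is
\begin{align*}
\mathcal{K}=\Bigl\{\bm{w}\in\mathbb{R}^n\Bigm|(\forall\bm{\sigma}\in\mathbb{R}^n_{+})\quad\sum_{i=1}^n(w_i^2-1)\sigma_i\leq\Gamma(\bm{\sigma})\Bigr\}.
\end{align*}
If $\supp(\bm{x})\subset S$ and $\bm{w}\in\partial\psi(\bm{x})$, then $\partial\psi(\bm{x})$ contains $\bm{w}_S$ and every element of $\mathcal{K}$ that agrees with $\bm{w}$ on $S$.
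\end{lemm}
\begin{proof}
The function $\psi$ is finite, convex, absolutely homogeneous, and at least $\|\cdot\|_1$. Since $\sup_u[wu-h(u,\sigma)]=(w^2-1)\sigma/2$ for $\sigma\geq0$, its conjugate is the indicator function of $\mathcal{K}$. The last claim follows from $\partial\psi(\bm{x})=\{\bm{w}\in\mathcal{K}\mid\langle\bm{w},\bm{x}\rangle=\psi(\bm{x})\}$.
\end{proof}

\begin{exmp}[Existing penalties]\hfill
\label{exmp:known}
\begin{enumerate}
\item[a)] (LOP-$\ell_2/\ell_1$) Let $\bm{D}$ be the first-order difference operator. The choice $\Gamma(\bm{\sigma})=\beta\|\bm{D}\bm{\sigma}\|_1$ gives the Lagrangian form of the penalty
\begin{align*}
\psi^{\mathrm{LOP}}_{\alpha}(\bm{u})\coloneqq\min\Bigl\{\sum_{i=1}^nh(u_i,\sigma_i)\Bigm|\|\bm{D}\bm{\sigma}\|_1\leq\alpha\Bigr\}
\end{align*}
of \cite{KK}. It charges $\beta$ for each boundary edge of the support. This suits a path, where a connected set has at most two boundary edges. In a general graph, the boundary can be as large as the set.

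\item[b)] (Latent group norm) For a family $\mathcal{G}$ that covers $[n]$, the latent group norm with equal weights has the dual ball $\{\bm{w}\mid(\forall G\in\mathcal{G})\ \|\bm{w}_G\|\leq1\}$. Let $\bm{x}$ be the $i$th coordinate vector, and suppose that $m$ other indices share a group with $i$. Every subgradient at $\bm{x}$ has $w_i=1$ and hence vanishes on these $m$ indices. If $d\leq m$, then almost surely no such vector lies in the row space of $\bm{A}$, so norm minimization does not recover $\bm{x}$.

For the groups $\{1,j\}$ with $2\leq j\leq n$ and $i=1$, we have $m=n-1$. For the connected sets of size $b\asymp\log n$ in a complete binary tree with root $i$, the number $m$ is at least a power of $n$.
\end{enumerate}
\end{exmp}

The failure in Example~\ref{exmp:known}(b) occurs because too many constraints of the dual ball are tight at once. Our design keeps the number of tight and nearly tight groups under control.

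\subsection{Capped Covers}

\begin{asmp}
\label{asmp:hierarchy}
We are given positive integers $t_1,\ldots,t_R$ and families $\mathcal{G}_1,\ldots,\mathcal{G}_R$ of nonempty subsets of $[n]$, called groups, with the following properties.
\begin{enumerate}
\item[i)] $\mathcal{G}_1$ is the family of singletons, and $t_{r+1}\leq2^{t_r}$ for $r<R$.
\item[ii)] Every group in $\mathcal{G}_r$ has at most $t_r$ elements.
\item[iii)] Every index lies in at least one and at most $2^{t_r}$ groups of $\mathcal{G}_r$.
\end{enumerate}
\end{asmp}

\begin{defn}
\label{defn:CC}
Put $L_r\coloneqq6t_r$ and $a_{r,\ell}\coloneqq2^{\ell-L_r}$ for $\ell=1,\ldots,L_r$. The \emph{CC penalty} is the penalty \eqref{eq:MI} in which $\Gamma(\bm{\sigma})$ is the minimum of
\begin{align*}
\sum_{r=1}^R\sum_{G\in\mathcal{G}_r}\sum_{\ell=1}^{L_r}\ell\,\eta_{r,G,\ell}
\end{align*}
over all $\bm{\eta}\geq\bm{0}$ such that
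\begin{align}
\label{eq:cover}
(\forall r)(\forall i)\qquad\sigma_i\leq\sum_{G\in\mathcal{G}_r:\,i\in G}\ \sum_{\ell=1}^{L_r}\min\{\eta_{r,G,\ell},\,a_{r,\ell}\sigma_i\}.
\end{align}
\end{defn}

The constraints \eqref{eq:cover} define a polyhedral cone, and they are satisfied when $\eta_{r,G,L_r}=\max_i\sigma_i$ for all $r$ and $G$. Hence $\Gamma$ meets the requirements of Definition~\ref{defn:MI}.

The definition can be read as follows. Each family must cover the demands $\sigma_i$. A group bought at the full price $L_r$ may supply the whole demand of its members. Each unit of discount halves the share that it may supply. Thus a discount is useful when many groups compete for the same indices.

Let $N_r(S)$ be the least number of groups of $\mathcal{G}_r$ that cover $S$. Our bounds are expressed by
\begin{align*}
\kappa(S)\coloneqq\sum_{r=1}^Rt_rN_r(S)+n2^{-t_R},\qquad
\bar{\kappa}(S)\coloneqq\kappa(S)+|S|\sum_{r=1}^R\log_2t_r.
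\end{align*}
Assumption~\ref{asmp:hierarchy}(ii) gives $|S|\leq t_rN_r(S)$ for each $r$, and so
\begin{align}
\label{eq:RS}
R|S|\leq\kappa(S).
\end{align}

\begin{exmp}[Instances of CC penalties]
\label{exmp:CC}
The claims below, including Assumption~\ref{asmp:hierarchy}, are verified in \ref{app:examples}. The \emph{size} of a CC penalty is the number of minima that appear in \eqref{eq:cover}.
\begin{enumerate}
\item[a)] (Graphs) Consider an undirected graph on $[n]$ with edge lengths $c_e$ such that
\begin{align}
\label{eq:kraft}
c_e\geq1,\qquad(\forall i)\quad\sum_{e\ni i}2^{-c_e}\leq1.
\end{align}
Every graph admits such lengths, e.g., $c_{\{i,j\}}=\log_2\max\{2,\deg i,\deg j\}$. Set $t_1=1$ and $t_{r+1}=\min\{2^{t_r},\lceil\log_2n\rceil\}$, and stop when $t_R=\lceil\log_2n\rceil$. Let $\mathcal{G}_r$ consist of the vertex sets of all walks of total length at most $t_r/4$. The size is $\mathcal{O}(n^2\log n)$. If $S$ is covered by $K$ trees of total length $c$, then
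\begin{align}
\label{eq:kappa_graph}
\begin{aligned}
\kappa(S)&\leq8c\log^{*}n+3K\lceil\log_2n\rceil+1,\\
\bar{\kappa}(S)&\leq\kappa(S)+3|S|\log_2\lceil\log_2n\rceil.
\end{aligned}
\end{align}

\item[b)] (Overlapping groups) Let $\mathcal{B}_1,\ldots,\mathcal{B}_M\subset[n]$ be arbitrary. Set $R=2$, $t_2=\lceil\log_2(n+M)\rceil$, and $t_1=\lceil\log_2t_2\rceil$. Split each $\mathcal{B}_j$ into $\lceil|\mathcal{B}_j|/t_2\rceil$ pieces with at most $t_2$ elements, and let $\mathcal{G}_2$ consist of these pieces and the singletons. The size is $\mathcal{O}((n+\sum_j|\mathcal{B}_j|)\log(n+M))$. If $S$ is covered by $K\geq1$ of the sets $\mathcal{B}_j$ whose cardinalities sum to $s$, then
\begin{align}
\label{eq:kappa_group}
\bar{\kappa}(S)\leq C\bigl(s\log\log(n+M)+K\log(n+M)\bigr).
\end{align}
\end{enumerate}
\end{exmp}

\begin{rmrk}[Computation]
The CC penalty is the value of a second-order cone program with $n$ three-dimensional cones. The numbers of variables and linear constraints are proportional to the size. Its seed function also satisfies the assumptions of \cite{Kuroda} (see \ref{app:algorithm}). Hence the proximal splitting algorithm given there solves the corresponding GME-MI model.
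\end{rmrk}

\subsection{Dual Ball of CC Penalty}

For $u\geq0$, define the nondecreasing functions
\begin{align*}
\rho_r(u)\coloneqq\sum_{\ell=1}^{L_r}a_{r,\ell}(u-\ell)_{+},\qquad\tilde{\rho}_r(u)\coloneqq\rho_r(u)+2^{-L_r}.
\end{align*}

\begin{lemm}
\label{lemm:rho}
For $u,v\geq0$, we have $\rho_r(u)\geq\frac32(u-L_r)$ and $\tilde{\rho}_r(u+v)\leq3^{\lceil v\rceil}\tilde{\rho}_r(u)$.
\end{lemm}
\begin{proof}
The terms $\ell=L_r$ and $\ell=L_r-1$ give the first claim. Shifting the summation index gives $\rho_r(u+1)\leq2^{1-L_r}u+2\rho_r(u)$, and the term $\ell=1$ gives $2^{1-L_r}u\leq\rho_r(u)+2^{1-L_r}$. Hence $\tilde{\rho}_r(u+1)\leq3\tilde{\rho}_r(u)$, which implies the second claim.
\end{proof}

\begin{lemm}
\label{lemm:dual}
For the CC penalty, $\bm{w}\in\mathcal{K}$ if and only if there is $\bm{\xi}=(\bm{\xi}^1,\ldots,\bm{\xi}^R)\in(\mathbb{R}^n_{+})^R$ such that, for every $T\subset[n]$,
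\begin{align}
\label{eq:dual}
\|\bm{w}_T\|^2\leq F_{\bm{\xi}}(T)\coloneqq|T|+\sum_{r=1}^R\Bigl[\bm{\xi}^r(T)-\sum_{G\in\mathcal{G}_r}\rho_r\bigl(\bm{\xi}^r(G\cap T)\bigr)\Bigr].
\end{align}
\end{lemm}
\begin{proof}
By Lemma~\ref{lemm:norm}, $\bm{w}\in\mathcal{K}$ means that $\sum_i(1-w_i^2)\sigma_i+\sum_{r,G,\ell}\ell\,\eta_{r,G,\ell}\geq0$ for all nonnegative $(\bm{\sigma},\bm{\eta})$ that satisfy \eqref{eq:cover}. Substitute $\eta_{r,G,\ell}=a_{r,\ell}\tau_{r,G,\ell}$. By linear programming duality, this holds if and only if there are multipliers $\xi^r_i\geq0$ for \eqref{eq:cover} such that the Lagrangian
\begin{align*}
\sum_i\Bigl(1-w_i^2+\sum_r\xi_i^r\Bigr)\sigma_i+\sum_{r,G,\ell}a_{r,\ell}\Bigl(\ell\,\tau_{r,G,\ell}-\sum_{i\in G}\xi_i^r\min\{\tau_{r,G,\ell},\sigma_i\}\Bigr)
\end{align*}
is nonnegative for all nonnegative $(\bm{\sigma},\bm{\tau})$.

The Lagrangian is the integral, over $u>0$, of its values at the indicator vectors of the coordinates of $(\bm{\sigma},\bm{\tau})$ that exceed $u$. So it suffices to test vectors with entries in $\{0,1\}$. When $\bm{\sigma}$ is the indicator vector of $T$, the minimum over such $\bm{\tau}$ equals $F_{\bm{\xi}}(T)-\|\bm{w}_T\|^2$.
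\end{proof}

We call $\bm{\xi}$ in \eqref{eq:dual} a \emph{certificate} of $\bm{w}$. If $\bm{w}$ is supported on $S$, then $\bm{\xi}'\coloneqq(\bm{\xi}^r_S)_r$ is also a certificate, because $F_{\bm{\xi}'}(T)\geq F_{\bm{\xi}}(T\cap S)$. We may therefore take the certificate to be supported on $S$.

\section{Recovery Guarantees for CC Penalty}
\label{sect:recovery}

We state all guarantees through one inequality.

\begin{defn}
\label{defn:sharp}
Let $\psi\colon\mathbb{R}^n\to\mathbb{R}$ be convex and coercive. The pair $(\psi,\bm{A})$ is \emph{sharp at} $\bm{x}$ if
\begin{align}
\label{eq:sharp}
(\forall\bm{x}'\in\mathbb{R}^n)\qquad\frac{\sqrt d}{2}\|\bm{x}'-\bm{x}\|\leq\|\bm{A}(\bm{x}'-\bm{x})\|+4\bigl(\psi(\bm{x}')-\psi(\bm{x})\bigr).
\end{align}
\end{defn}

Section~\ref{sect:lemmas} shows that sharpness implies stable recovery, and that it holds when $\bm{g}$ is close to $4\partial\psi(\bm{x})$. It then constructs the required subgradients. Section~\ref{sect:main} combines these results.

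\subsection{Technical Lemmas}
\label{sect:lemmas}

The GME-MI penalty of \cite{Kuroda} is $\Psi_{\bm{B}}(\bm{u})\coloneqq\psi(\bm{u})-\min_{\bm{v}}[\psi(\bm{v})+\frac12\|\bm{B}(\bm{u}-\bm{v})\|^2]$. We use $\bm{B}=\sqrt{\theta/\lambda}\,\bm{A}$ with $\lambda>0$ and $\theta\in[0,1)$. The cost function
\begin{align*}
J(\bm{u})\coloneqq\frac12\|\bm{y}-\bm{A}\bm{u}\|^2+\lambda\Psi_{\bm{B}}(\bm{u})
\end{align*}
is then convex \cite[Theorem 1]{Kuroda}. The case $\theta=0$ is least squares regularized by $\psi$.

\begin{lemm}
\label{lemm:consequence}
Suppose that $(\psi,\bm{A})$ is sharp at $\bm{x}$, and let $\bm{y}=\bm{A}\bm{x}+\bm{\varepsilon}$ with any $\bm{\varepsilon}\in\mathbb{R}^d$.
\begin{enumerate}
\item[a)] $\bm{x}$ is the unique minimizer of $\psi$ on $\{\bm{u}\mid\bm{A}\bm{u}=\bm{A}\bm{x}\}$.
\item[b)] Every minimizer $\hat{\bm{x}}$ of $\|\bm{y}-\bm{A}\cdot\|+4\psi$ satisfies $\|\hat{\bm{x}}-\bm{x}\|\leq4\|\bm{\varepsilon}\|/\sqrt d$.
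\item[c)] If $\lambda\geq4\|\bm{\varepsilon}\|$, then $J$ has a minimizer, and every minimizer $\hat{\bm{x}}$ satisfies $\|\hat{\bm{x}}-\bm{x}\|\leq4\lambda/((1-\theta)\sqrt d)$.
\end{enumerate}
\end{lemm}
\begin{proof}
Claim (a) is immediate from \eqref{eq:sharp}. For (b), the right-hand side of \eqref{eq:sharp} at $\bm{x}'=\hat{\bm{x}}$ is at most $\|\bm{\varepsilon}\|+\|\bm{y}-\bm{A}\hat{\bm{x}}\|+4\psi(\hat{\bm{x}})-4\psi(\bm{x})\leq2\|\bm{\varepsilon}\|$.

For (c), let $\bm{v}$ attain the minimum in the definition of $\Psi_{\bm{B}}(\bm{x})$. Then
\begin{align*}
\frac{\theta}{2\lambda}\|\bm{A}(\bm{x}-\bm{v})\|^2\leq\psi(\bm{x})-\psi(\bm{v})\leq\frac14\|\bm{A}(\bm{x}-\bm{v})\|,
\end{align*}
so $\theta\|\bm{A}(\bm{x}-\bm{v})\|\leq\lambda/2$. Take any $\bm{u}$ with $J(\bm{u})\leq J(\bm{x})$, and put $b\coloneqq\|\bm{A}(\bm{u}-\bm{x})\|$. Using the same $\bm{v}$ to bound $\Psi_{\bm{B}}(\bm{u})$ from below, and then \eqref{eq:sharp}, we obtain
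\begin{align*}
0\geq J(\bm{u})-J(\bm{x})
&\geq\frac{1-\theta}{2}b^2-\|\bm{\varepsilon}\|b-\frac{\lambda}{2}b+\lambda\bigl(\psi(\bm{u})-\psi(\bm{x})\bigr)\\
&\geq\frac{1-\theta}{2}b^2-\lambda b+\frac{\lambda\sqrt d}{8}\|\bm{u}-\bm{x}\|
\geq\frac{\lambda\sqrt d}{8}\|\bm{u}-\bm{x}\|-\frac{\lambda^2}{2(1-\theta)}.
\end{align*}
Thus this sublevel set of the continuous function $J$ lies in the claimed ball.
\end{proof}

For a norm $\psi$ and a nonempty set $\mathcal{X}\subset\mathbb{R}^n$, define
\begin{align*}
\omega(\mathcal{X})\coloneqq E\sup_{\bm{x}\in\mathcal{X}}\dist\bigl(\bm{g},4\partial\psi(\bm{x})\bigr).
\end{align*}

\begin{lemm}
\label{lemm:gordon}
If $d\geq64(\omega(\mathcal{X})^2+1)$, then with probability at least $1-2e^{-d/64}$, the pair $(\psi,\bm{A})$ is sharp at every $\bm{x}\in\mathcal{X}$.
\end{lemm}
\begin{proof}
The function $f(\bm{v})\coloneqq4\inf_{\bm{x}\in\mathcal{X}}\max_{\bm{w}\in\partial\psi(\bm{x})}\langle\bm{w},\bm{v}\rangle$ is Lipschitz and positively homogeneous. By convexity of $\psi$, it suffices to show that $\|\bm{A}\bm{v}\|+f(\bm{v})\geq\sqrt d/2$ on the unit sphere.

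The function $Y(\bm{g})\coloneqq\sup_{\bm{x}\in\mathcal{X}}\dist(\bm{g},4\partial\psi(\bm{x}))$ is $1$-Lipschitz, and $f(\bm{v})-\langle\bm{g},\bm{v}\rangle\geq-Y(\bm{g})$ for unit $\bm{v}$. By Fact~\ref{fact:gordon}, the failure probability is at most $2P[\|\bm{g}'\|-Y(\bm{g})\leq\sqrt d/2]$. The variable $\|\bm{g}'\|-Y(\bm{g})$ is $\sqrt2$-Lipschitz in $(\bm{g},\bm{g}')$, and its mean is at least $\sqrt d-1-\omega(\mathcal{X})\geq3\sqrt d/4$. Fact~\ref{fact:concentration} completes the proof.
\end{proof}

In the rest of this section, $\psi$ is the CC penalty. For $S\subset[n]$ and $\bm{\xi}\in(\mathbb{R}^n_{+})^R$ supported on $S$, put
\begin{align*}
\Phi(S,\bm{\xi})\coloneqq\sum_{r=1}^R\ \sum_{G\in\mathcal{G}_r:\,G\cap S\neq\varnothing}\tilde{\rho}_r\bigl(\bm{\xi}^r(G)\bigr).
\end{align*}
This is a soft count of the nearly tight groups, since the weight of $G$ decays exponentially in the slack $L_r-\bm{\xi}^r(G)$. The next lemma shows that the caps keep this count small, whatever the overlaps are.

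\begin{lemm}
\label{lemm:count}
Let $\bm{w}\in\mathcal{K}$ and its certificate $\bm{\xi}$ be supported on $S$. Then
\begin{align*}
\|\bm{w}\|^2\leq7\kappa(S),\qquad\sum_{r=1}^R\bm{\xi}^r(S)\leq20\kappa(S),\qquad\Phi(S,\bm{\xi})\leq22\kappa(S).
\end{align*}
\end{lemm}
\begin{proof}
Put $\Lambda_r\coloneqq\sum_{G\in\mathcal{G}_r}\rho_r(\bm{\xi}^r(G))$. Keeping only the groups of a smallest cover of $S$ and applying Lemma~\ref{lemm:rho}, we obtain
\begin{align}
\label{eq:xi_bound}
\bm{\xi}^r(S)\leq\frac23\Lambda_r+6t_rN_r(S).
\end{align}
Inserting this into \eqref{eq:dual} with $T=S$ gives
\begin{align*}
\|\bm{w}\|^2+\frac13\sum_r\Lambda_r\leq|S|+6\kappa(S)\leq7\kappa(S).
\end{align*}
This proves the first claim and $\sum_r\Lambda_r\leq21\kappa(S)$. The second claim then follows from \eqref{eq:xi_bound}. At most $|S|2^{t_r}$ groups of $\mathcal{G}_r$ meet $S$. Hence $\Phi(S,\bm{\xi})\leq\sum_r(\Lambda_r+|S|2^{-5t_r})\leq22\kappa(S)$ by \eqref{eq:RS}.
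\end{proof}

We next describe vectors that can be added to a subgradient outside $S$. Let $\mathcal{Q}(S,\bm{\xi})$ be the set of all $\bm{q}\in\mathbb{R}^n$ for which there are pairwise disjoint sets $V_1,\ldots,V_R\subset[n]\setminus S$ that cover $\supp(\bm{q})$ and satisfy
\begin{align}
\label{eq:Q}
(\forall r)(\forall i\in V_r)\qquad\sum_{G\in\mathcal{G}_r:\,i\in G}\rho_r\bigl(\bm{\xi}^r(G)+\|\bm{q}_{G\cap V_r}\|^2\bigr)\leq1.
\end{align}
This set contains $\bm{0}$, and it can only shrink when entries of $\bm{\xi}$ increase.

\begin{lemm}
\label{lemm:extension}
Let $\bm{w}\in\mathcal{K}$ and its certificate $\bm{\xi}$ be supported on $S$. Then $\bm{w}+\mathcal{Q}(S,\bm{\xi})\subset\mathcal{K}$.
\end{lemm}
\begin{proof}
Take $\bm{q}\in\mathcal{Q}(S,\bm{\xi})$ with its sets $V_r$. Define $\hat{\xi}_i^r\coloneqq q_i^2$ for $i\in V_r$, and $\hat{\xi}_i^r\coloneqq\xi_i^r$ otherwise. Fix $T\subset[n]$ and $r$.

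If $G\in\mathcal{G}_r$ does not meet $T\cap V_r$, then $\hat{\bm{\xi}}^r(G\cap T)=\bm{\xi}^r(G\cap T\cap S)$. By \eqref{eq:Q}, the groups that meet $T\cap V_r$ contribute at most $|T\cap V_r|$ to $\sum_G\rho_r(\hat{\bm{\xi}}^r(G\cap T))$. Therefore
\begin{align*}
F_{\hat{\bm{\xi}}}(T)
&\geq F_{\bm{\xi}}(T\cap S)+|T\setminus S|+\sum_r\bigl(\|\bm{q}_{T\cap V_r}\|^2-|T\cap V_r|\bigr)\\
&\geq\|\bm{w}_T\|^2+\|\bm{q}_T\|^2=\|(\bm{w}+\bm{q})_T\|^2.
\end{align*}
The claim follows from Lemma~\ref{lemm:dual}.
\end{proof}

The last lemma is where the condition $t_{r+1}\leq2^{t_r}$ is used. Level $r$ absorbs the Gaussian vector except for rare clusters. These clusters are so rare that a given group of level $r+1$ typically meets none of them.

\begin{lemm}
\label{lemm:noise}
For every $S$ and every deterministic $\bm{\xi}\in(\mathbb{R}^n_{+})^R$ supported on $S$,
\begin{align*}
E\dist\bigl(\bm{g}/4,\mathcal{Q}(S,\bm{\xi})\bigr)^2\leq\kappa(S)+24\Phi(S,\bm{\xi}).
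\end{align*}
\end{lemm}
\begin{proof}
Put $z_i\coloneqq g_i^2/16$, so that $E[2^{8z_i}]=(1-\log2)^{-1/2}<2$.

First, we locate the rare clusters. Let $\mathcal{U}_r$ be the family of nonempty subsets of groups of $\mathcal{G}_r$. Each index lies in at most $4^{t_r}$ of them. Call $U\in\mathcal{U}_r$ \emph{heavy} at level $r$ if $\bm{z}(U)>t_r$. Since $|U|\leq t_r$,
\begin{align*}
m_r(U)\coloneqq E\bigl[4^{\bm{z}(U)}1_{\{\bm{z}(U)>t_r\}}\bigr]\leq2^{-6t_r}E\bigl[2^{8\bm{z}(U)}\bigr]\leq2^{-5t_r}.
\end{align*}
Thus $\sum_{U\ni i}m_r(U)\leq2^{-3t_r}$ for every $i$. For each $r$, select a maximal family of pairwise disjoint heavy sets by scanning $\mathcal{U}_r$ in a fixed order. Let $H_r$ be its union, and put $H_0\coloneqq[n]$. Maximality gives
\begin{align}
\label{eq:light}
(\forall G\in\mathcal{G}_r)\qquad\bm{z}(G\setminus H_r)\leq t_r.
\end{align}
Since $u\leq4^u$, we also have
\begin{align}
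\label{eq:top}
E[\bm{z}(H_R)]\leq\sum_{U\in\mathcal{U}_R}m_R(U)\leq n2^{-t_R}.
\end{align}
We claim that
\begin{align}
\label{eq:moment}
(\forall r)(\forall G\in\mathcal{G}_r)\qquad E\bigl[4^{\bm{z}(G\cap H_{r-1})}\bigr]\leq2.
\end{align}
For $r=1$, this holds because $G$ is a singleton. For $r\geq2$, let $\mathcal{V}$ range over all families of pairwise disjoint members of $\mathcal{U}_{r-1}$ that meet $G$, including the empty family. The selected heavy sets that meet $G$ form one such family, so
\begin{align*}
4^{\bm{z}(G\cap H_{r-1})}\leq\sum_{\mathcal{V}}\prod_{U\in\mathcal{V}}4^{\bm{z}(U)}1_{\{\bm{z}(U)>t_{r-1}\}}.
\end{align*}
The factors in each product are independent. Hence the expectation is at most
\begin{align*}
\prod_{U\in\mathcal{U}_{r-1}:\,U\cap G\neq\varnothing}\bigl(1+m_{r-1}(U)\bigr)\leq\exp\bigl(|G|2^{-3t_{r-1}}\bigr)\leq e^{1/4},
\end{align*}
where we used $|G|\leq t_r\leq2^{t_{r-1}}$. This proves \eqref{eq:moment}.

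Next, we assign indices to levels. The sets
\begin{align*}
W_r\coloneqq(H_0\cap\cdots\cap H_{r-1})\setminus(H_r\cup S)\qquad(r=1,\ldots,R)
\end{align*}
are pairwise disjoint and cover $[n]\setminus(S\cup H_R)$. For $G\in\mathcal{G}_r$, put $Z_{r,G}\coloneqq\bm{z}(G\cap W_r)$. Then $Z_{r,G}\leq t_r$ by \eqref{eq:light}, and $E[4^{Z_{r,G}}]\leq2$ by \eqref{eq:moment}. Define
\begin{align*}
V_r\coloneqq\Bigl\{i\in W_r\Bigm|\sum_{G\in\mathcal{G}_r:\,i\in G}\rho_r\bigl(\bm{\xi}^r(G)+Z_{r,G}\bigr)\leq1\Bigr\},\qquad\bm{q}\coloneqq\frac14\bm{g}_{V_1\cup\cdots\cup V_R}.
\end{align*}
Since $\|\bm{q}_{G\cap V_r}\|^2\leq Z_{r,G}$, we have $\bm{q}\in\mathcal{Q}(S,\bm{\xi})$. Moreover,
\begin{align}
\label{eq:loss}
\|\bm{g}/4-\bm{q}\|^2\leq\bm{z}(S)+\bm{z}(H_R)+\sum_r\bm{z}(W_r\setminus V_r).
\end{align}

Finally, we bound the last sum. A group disjoint from $S$ has $\bm{\xi}^r(G)=0$. By Lemma~\ref{lemm:rho}, such groups contribute at most $2^{t_r}3^{t_r}2^{-6t_r}<1/2$ to the sum that defines $V_r$. So for $i\in W_r\setminus V_r$, the groups that meet $S$ contribute more than $1/2$. Multiplying by $2z_i$ and summing over these $i$, we obtain
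\begin{align*}
\bm{z}(W_r\setminus V_r)
&\leq2\sum_{G\in\mathcal{G}_r:\,G\cap S\neq\varnothing}Z_{r,G}\,\rho_r\bigl(\bm{\xi}^r(G)+Z_{r,G}\bigr)\\
&\leq12\sum_{G\in\mathcal{G}_r:\,G\cap S\neq\varnothing}4^{Z_{r,G}}\tilde{\rho}_r\bigl(\bm{\xi}^r(G)\bigr).
\end{align*}
The second inequality uses Lemma~\ref{lemm:rho} and $u3^{u+1}\leq6\cdot4^u$ for $u\geq0$. Thus the last sum in \eqref{eq:loss} has expectation at most $24\Phi(S,\bm{\xi})$. By \eqref{eq:top}, the other two terms have total expectation at most $|S|/16+n2^{-t_R}\leq\kappa(S)$.
\end{proof}

\subsection{Number of Measurements}
\label{sect:main}

\begin{theo}
\label{theo:general}
Under Assumption~\ref{asmp:hierarchy}, the CC penalty satisfies the following.
\begin{enumerate}
\item[a)] For every $\bm{x}\in\mathbb{R}^n$, we have $\omega(\{\bm{x}\})\leq103\sqrt{\kappa(\supp(\bm{x}))}$.
\item[b)] If $\mathcal{X}_k\coloneqq\{\bm{x}\mid\bar{\kappa}(\supp(\bm{x}))\leq k\}$ is nonempty, then $\omega(\mathcal{X}_k)\leq180\sqrt k$.
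\end{enumerate}
\end{theo}
\begin{proof}
Let $S=\supp(\bm{x})$. Choose $\bm{w}\in\partial\psi(\bm{x})$ and a certificate $\bm{\xi}$, both supported on $S$. Lemmas~\ref{lemm:norm} and~\ref{lemm:extension} give $\bm{w}+\mathcal{Q}(S,\bm{\xi})\subset\partial\psi(\bm{x})$. By Lemma~\ref{lemm:count},
\begin{align}
\label{eq:dist}
\dist\bigl(\bm{g},4\partial\psi(\bm{x})\bigr)\leq4\sqrt{7\kappa(S)}+\dist\bigl(\bm{g},4\mathcal{Q}(S,\bm{\xi})\bigr).
\end{align}
By Lemmas~\ref{lemm:count} and~\ref{lemm:noise}, the last term has expectation at most $4\sqrt{529\kappa(S)}$. This proves (a).

For (b), suppose that $\bar{\kappa}(S)\leq k$. Round each $\xi_i^r$ up to an integer multiple $\bar{\xi}_i^r$ of $1/t_r$. Then \eqref{eq:dist} also holds with $\bar{\bm{\xi}}$ in place of $\bm{\xi}$. Rounding increases $\bm{\xi}^r(G)$ by at most $1$ for $G\in\mathcal{G}_r$. Hence Lemmas~\ref{lemm:rho} and~\ref{lemm:count} and \eqref{eq:RS} give
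\begin{align*}
\Phi(S,\bar{\bm{\xi}})\leq66k,\qquad\sum_r\bar{\bm{\xi}}^r(S)\leq21k.
\end{align*}

We count the pairs $(S,\bar{\bm{\xi}})$ that can occur. The set $S$ is a union of at most $k/t_R$ members of $\mathcal{U}_R$, and $|\mathcal{U}_R|\leq n4^{t_R}\leq k8^{t_R}$. So the number of sets $S$ is at most
\begin{align*}
\sum_{j\leq k/t_R}\binom{|\mathcal{U}_R|}{j}\leq8^k\bigl(1+8^{-t_R}\bigr)^{|\mathcal{U}_R|}\leq(8e)^k.
\end{align*}
For fixed $S$, we sum $\exp(21k-\sum_r\bar{\bm{\xi}}^r(S))$ over all nonnegative lattice points. This shows that the number of choices of $\bar{\bm{\xi}}$ is at most
\begin{align*}
e^{21k}\prod_r\bigl(1-e^{-1/t_r}\bigr)^{-|S|}\leq e^{21k}\prod_r(2t_r)^{|S|}\leq e^{21k}2^k,
\end{align*}
where the last step uses \eqref{eq:RS} and the definition of $\bar{\kappa}$. Altogether, there are at most $e^{25k}$ pairs.

For each pair, $\dist(\bm{g},4\mathcal{Q}(S,\bar{\bm{\xi}}))$ is $1$-Lipschitz in $\bm{g}$, and its expectation is at most $4\sqrt{1585k}$ by Lemma~\ref{lemm:noise}. Fact~\ref{fact:concentration} now gives $\omega(\mathcal{X}_k)\leq(4\sqrt7+4\sqrt{1585}+\sqrt{50})\sqrt k\leq180\sqrt k$.
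\end{proof}

\begin{theo}
\label{theo:graph}
There is a universal constant $C$ such that each of the following statements holds with probability at least $1-2e^{-d/64}$, where $K\geq1$.
\begin{enumerate}
\item[a)] Let $\psi$ be the CC penalty of any graph with edge lengths satisfying \eqref{eq:kraft}. Fix $\bm{x}$ whose support is covered by $K$ trees of total length at most $c$. If
\begin{align*}
d\geq C(c\log^{*}n+K\log n),
\end{align*}
then $(\psi,\bm{A})$ is sharp at $\bm{x}$.
\item[b)] For the same penalty, if
\begin{align*}
d\geq C(c\log^{*}n+s\log\log n+K\log n),
\end{align*}
then $(\psi,\bm{A})$ is sharp simultaneously at all such $\bm{x}$ with at most $s$ nonzero components.
\item[c)] Let $\psi$ be the CC penalty of arbitrary sets $\mathcal{B}_1,\ldots,\mathcal{B}_M\subset[n]$. If
\begin{align*}
d\geq C\bigl(s\log\log(n+M)+K\log(n+M)\bigr),
\end{align*}
then $(\psi,\bm{A})$ is sharp simultaneously at all $\bm{x}$ whose support is covered by $K$ of these sets with cardinalities summing to at most $s$.
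\end{enumerate}
In each case, the exact and stable recovery guarantees of Lemma~\ref{lemm:consequence} hold.
\end{theo}
\begin{proof}
Combine Theorem~\ref{theo:general} and Lemma~\ref{lemm:gordon} with \eqref{eq:kappa_graph} and \eqref{eq:kappa_group}.
\end{proof}

For a graph of maximum degree $\Delta\geq2$, take $c_e=\log_2\Delta$. A set of $s$ vertices with $K$ connected components is then covered by $K$ trees with $c\leq s\log_2\Delta$. This gives the bounds stated in Section~\ref{sect:intro}. The penalty does not depend on $s$ or $K$, and no condition is placed on the amplitudes of the signal.

\begin{rmrk}[Comparison with the weighted graph model]
In the model of \cite{HIS}, edges have positive integer weights $p_e$, and at most $\Delta$ edges of the same weight meet at a vertex. The lengths $c_e=\log_2(2\Delta p_e^2)$ satisfy \eqref{eq:kraft}. By concavity, a forest with $s$ vertices and total weight $p$ has length at most $s\log_2(2\Delta)+2s\log_2(1+p/s)$.

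If $K$ is known, the hierarchy can be stopped at $t_R=\lceil\log_2(2n/K)\rceil$. The computation in \ref{app:examples} then gives $K\log(en/K)$ in place of $K\log n$. With this choice, the number of measurements in Theorem~\ref{theo:graph}(a) exceeds that of \cite{HIS} by a factor $\mathcal{O}(\log^{*}n)$ at most.
\end{rmrk}

\begin{rmrk}[Lower bound]
\label{rmrk:lower}
On a connected graph, no convex penalty chosen independently of $\bm{A}$ improves on the order $s+K\log(en/K)$, where $K\leq s$. To see this, let $\mathcal{X}$ be either the set of sign vectors on a fixed connected set of size $m=s$, or the set of all vectors in $\{0,\pm1\}^n$ with $m=K$ nonzero entries. Let $\bm{x}$ maximize the penalty on $\mathcal{X}$.

The descent cone at $\bm{x}$ contains $\mathcal{X}-\bm{x}$. Its statistical dimension is therefore at least $(E\max_{\bm{u}\in\mathcal{X}}\langle\bm{g},\bm{u}\rangle)^2/(4m)$, which is of order $s$ in the first case and $K\log(en/K)$ in the second. The statistical dimension locates the phase transition of recovery \cite{ALMT}.
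\end{rmrk}

\section{Examples With Submodular Seed Functions}
\label{sect:submodular}

Some models have a code length that is submodular. For these, the extra factors disappear. Let $F_0\colon2^{[n]}\to\mathbb{R}_{+}$ be submodular with $F_0(\varnothing)=0$. Its Lov\'asz extension
\begin{align*}
\Gamma(\bm{\sigma})\coloneqq\int_0^\infty F_0(\{i\mid\sigma_i>u\})\,du
\end{align*}
meets the requirements of Definition~\ref{defn:MI} \cite{Lovasz}. Put $F(T)\coloneqq|T|+F_0(T)$. By Lemma~\ref{lemm:norm}, the dual ball of the resulting penalty is $\mathcal{K}=\{\bm{w}\mid(\forall T)\ \|\bm{w}_T\|^2\leq F(T)\}$, as in \cite{OB}.

\begin{theo}
\label{theo:submodular}
Let $Z\coloneqq\sum_{T\subset[n]}e^{-F(T)}$, and let $\mathcal{X}$ be the set of all signals supported in some $S$ with $F(S)\leq k$, where $k\geq0$. Then $\omega(\mathcal{X})\leq8\sqrt{k+\log Z}$. Hence, if $d\geq C(k+\log Z+1)$, the pair $(\psi,\bm{A})$ is sharp at every $\bm{x}\in\mathcal{X}$ with probability at least $1-2e^{-d/64}$.
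\end{theo}
\begin{proof}
Put $z_i\coloneqq g_i^2/16$ and $Y\coloneqq\max_{U\subset[n]}[4\bm{z}(U)-2F(U)]\geq0$. Since $E[e^{4z_i}]=\sqrt2$ and $F(U)\geq|U|$, we have $E[e^Y]\leq Z$, and thus $E[Y]\leq\log Z$.

Fix $\bm{g}$ and $\bm{x}\in\mathcal{X}$ with its set $S$, and choose $\bm{w}\in\partial\psi(\bm{x})$ supported on $S$. Let $U$ minimize $F(U)-\bm{z}(U)$ among the supersets of $S$. Then $F(U)\leq k+\bm{z}(U)$. Together with $\bm{z}(U)\leq F(U)/2+Y/4$, this gives $\bm{z}(U)\leq k+Y/2$.

Put $\bm{w}'\coloneqq\bm{w}+\bm{g}_{[n]\setminus U}/4$. For every $T$, the choice of $U$ and submodularity give
\begin{align*}
\|\bm{w}'_T\|^2=\|\bm{w}_{T\cap U}\|^2+\bm{z}(T\setminus U)\leq F(T\cap U)+F(T\cup U)-F(U)\leq F(T).
\end{align*}
Hence $\bm{w}'\in\partial\psi(\bm{x})$ by Lemma~\ref{lemm:norm}, and $\|\bm{g}-4\bm{w}'\|\leq4\sqrt k+4\sqrt{k+Y/2}$. This bound does not depend on $\bm{x}$. Taking expectations and applying Lemma~\ref{lemm:gordon} completes the proof.
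\end{proof}

\subsection{Block-Sparse Signals With Unknown Partition}

Let $F_0(T)$ be $\beta$ times the number of boundary edges of $T$ in the path on $[n]$. Then $\Gamma(\bm{\sigma})=\beta\|\bm{D}\bm{\sigma}\|_1$, as in Example~\ref{exmp:known}(a). A set is determined up to complementation by its boundary edges, so $Z\leq2(1+e^{-\beta})^{n-1}$. For $\beta=\log(en/K)$, this gives $\log Z\leq K+1$. A union of at most $K$ intervals of total length $s$ has $F\leq s+2K\beta$. Thus
\begin{align*}
d\geq C\bigl(s+K\log(en/K)\bigr)
\end{align*}
measurements suffice for all such signals at once, whatever the positions, lengths, and amplitudes of the blocks. This order is optimal by Remark~\ref{rmrk:lower}.

The guarantee transfers to the constrained form used in \cite{Kuroda,KK}, with a signal-dependent $\alpha$. Let $\bm{\sigma}^{\star}$ attain the minimum in \eqref{eq:MI} at $\bm{x}$, and put $\alpha=\|\bm{D}\bm{\sigma}^{\star}\|_1$. Then $\psi^{\mathrm{LOP}}_\alpha+\alpha\beta/2\geq\psi$, with equality at $\bm{x}$. So \eqref{eq:sharp} for $\psi$ implies \eqref{eq:sharp} for $\psi^{\mathrm{LOP}}_\alpha$. In particular, Lemma~\ref{lemm:consequence}(c) applies to the GME-LOP-$\ell_2/\ell_1$ model of \cite{Kuroda}.

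\subsection{Tree-Sparse Signals and Connected Regions of Images}

Let the indices be nodes of a rooted tree in which each node has at most $\Delta$ children. Let $\mathrm{anc}(T)$ consist of the nodes of $T$ and their ancestors. The function $F_0(T)\coloneqq|\mathrm{anc}(T)|\log(4e\Delta)$ is a coverage function, and hence is submodular. Its Lov\'asz extension is $\log(4e\Delta)$ times the sum, over all nodes, of the largest $\sigma_i$ in the subtree of that node. This is the value of a linear program whose size is linear in that of the tree.

There are at most $(e\Delta)^m$ rooted subtrees with $m$ nodes, and each equals $\mathrm{anc}(T)$ for at most $2^m$ sets $T$. Therefore $Z\leq2$. For bounded $\Delta$, Theorem~\ref{theo:submodular} recovers all signals supported on rooted subtrees with $s$ nodes from $\mathcal{O}(s)$ measurements. This is the order obtained by the nonconvex algorithms of \cite{BCDH}.

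For an image with $n=4^p$ pixels, take the pixels to be the leaves of the quadtree. A connected set of $m$ pixels is covered by at most $1+2m/2^j$ walks with at most $2^j$ steps (see \ref{app:examples}). Each such walk meets at most four dyadic squares of side $2^j$. Summing over $j=0,\ldots,p$ gives $|\mathrm{anc}(S)|\leq16s+4K(p+1)$ when $S$ has $s$ pixels and $K$ connected components. Hence $\mathcal{O}(s+K\log n)$ measurements suffice uniformly, including for thin curves.

\section{Conclusion}
\label{sect:conclusion}

Adaptation by minimization can deliver nearly all the measurement savings of model-based compressed sensing within one convex program of polynomial size. The CC penalty achieves this on every graph and for arbitrarily overlapping groups, by limiting the number of nearly tight constraints at each subgradient. The LOP-$\ell_2/\ell_1$ penalty already attains the optimal order on a path. Both penalties keep their guarantees under generalized Moreau enhancement. The results concern Gaussian measurements, and the constants are not optimized. It remains open whether a penalty of polynomial size attains the optimal order on every bounded-degree graph.

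\appendix

\section{Validity of Assumption~\ref{asmp:hierarchy} and Covering Bounds}
\label{app:examples}

\emph{For Example~\ref{exmp:CC}(a):}
The recursion gives $R=\log^{*}n$. For $r\leq R-2$, we have $t_{r+1}=2^{t_r}\geq2t_r$. Hence $\sum_rt_r\leq3t_R$ and $\sum_r\log_2t_r\leq3\log_2t_R$.

Put $a=t_r/4$. A walk of length at most $a$ has at most $\lfloor a\rfloor$ steps, and so has at most $\lfloor a\rfloor+1\leq t_r$ vertices. Walks with no steps give the singletons, and these are the only walks for $r=1$.

By \eqref{eq:kraft}, the sum of $2^{-\mathrm{length}}$ over the walks from a vertex $i$ with a given number of steps is at most $1$. So at most $(\lfloor a\rfloor+1)2^a\leq4^a$ walks from $i$ have length at most $a$. A walk through $i$ splits into two walks from $i$, and thus $i$ lies in at most $16^a=2^{t_r}$ groups. This proves Assumption~\ref{asmp:hierarchy} and shows that the groups can be listed in polynomial time. The size is at most $\sum_r6t_r\,n2^{t_r}=\mathcal{O}(n^2\log n)$.

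A tree of total length $c'$ is traversed by a walk of length $2c'$. Take the longest initial segment of length at most $a$, skip the next edge, and repeat. Every segment except the last, together with the edge skipped after it, has length greater than $a$. Hence at most $1+2c'/a$ segments cover the vertices of the tree. Summing over the $K$ trees gives $t_rN_r(S)\leq8c+Kt_r$. Summing over $r$ proves \eqref{eq:kappa_graph}.

\emph{For Example~\ref{exmp:CC}(b):}
We have $t_2\leq2^{t_1}$, and each index lies in at most $M+1\leq2^{t_2}$ groups of $\mathcal{G}_2$. So Assumption~\ref{asmp:hierarchy} holds. The size is at most $6t_1n+6t_2(n+\sum_j|\mathcal{B}_j|)$. Finally, $N_1(S)\leq s$, $N_2(S)\leq s/t_2+K$, and $n2^{-t_2}\leq1$, which give \eqref{eq:kappa_group}.

\section{Validity of Assumptions for Proximal Splitting}
\label{app:algorithm}

We verify Assumptions 1--3 of \cite{Kuroda} for the CC penalty. Replace each minimum in \eqref{eq:cover} by a new variable $\nu_{r,G,\ell,i}\geq0$ with $\nu_{r,G,\ell,i}\leq\eta_{r,G,\ell}$ and $\nu_{r,G,\ell,i}\leq a_{r,\ell}\sigma_i$. With the latent vector $\bm{\zeta}=(\bm{\sigma},\bm{\eta},\bm{\nu})$, all constraints take the form $\bm{M}\bm{\zeta}\geq\bm{0}$. The seed function is
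\begin{align*}
\varphi(\bm{u},\bm{\zeta})=\Bigl[\sum_ih(u_i,\sigma_i)+\frac12\sum_{r,G,\ell}\ell\,\eta_{r,G,\ell}\Bigr]+\iota(\bm{M}\bm{\zeta}),
\end{align*}
where $\iota$ is the indicator function of the nonnegative orthant.

The function $\varphi$ is nonnegative, and $\varphi(\bm{u},\cdot)$ is proper and coercive for every $\bm{u}$. This is Assumption 1 of \cite{Kuroda}.

The bracket is a separable sum of linear terms and copies of $h$, whose proximity operator is given in \cite[Appendix B]{Kuroda}. The proximity operator of $\iota$ is the positive part. This is Assumption 2.

For Assumption 3, the seed function is even in $\bm{u}$, and its second condition is automatic because the signal is penalized directly. For its third condition, take $\sigma_i=1$, $\eta_{r,G,\ell}=1$, and $\nu_{r,G,\ell,i}=0.9\,a_{r,\ell}$. Since $\sum_\ell a_{r,\ell}\geq3/2$, every entry of $\bm{M}\bm{\zeta}$ is positive, which gives the required interior point.

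\end{document}
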